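# One Snapshot Determines a Nonlinear Parabolic Equation and the History of Its Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online methods for identifying partial differential equations (PDEs) store a window of solution snapshots in order to resolve the time derivative. This paper proves that for nonlinear parabolic equations one snapshot carries enough information. We work on the circle, with a library of all terms $\partial_x^l(u^j)$ below a linear dissipative term of any even order, and with coefficients that are piecewise polynomial in time. For almost every initial state, each snapshot determines the current equation, the entire earlier history of its coefficients, and the unobserved initial state, up to an unavoidable change of frame. For piecewise constant coefficients, recovery of the current equation is Hölder stable. In particular, one noisy snapshot on $N$ grid points identifies the terms of the Kuramoto–Sivashinsky equation and estimates their coefficients at the rate $N^{-7/16+o(1)}$.

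## 1. Context and Motivations

Sparse regression is now a standard tool for system identification. The SINDy algorithm [2] and its extensions to PDEs [3, 4] select a few terms from a large library by fitting them to the time derivative of the data, in strong or weak form. Messenger, Dall'Anese and Bortz [1] brought this program to the *online* setting, where only $K_{\rm mem}$ snapshots can be stored and the coefficients may change abruptly (see also [5]). They tie identifiability to $K_{\rm mem}$, the sampling interval $\Delta t$ and the time scales of the solution, and they leave the corresponding error analysis open. In their Kuramoto–Sivashinsky (KS) experiments, five stored snapshots succeed only without noise. This raises a question that precedes the choice of algorithm: how much of a trajectory must be seen in order to know the equation that drives it?

Identifiability theorems typically assume that either the evolution or its input is observed. Whole trajectories are used for linear PDEs in [6] and for chaotic ordinary differential equations (ODEs) in [7]. One random experiment identifies broad classes of finite-dimensional models when both the input and the response are known [8, 9]. Reaction terms can be recovered from final-time data with prescribed initial states [10]. With an unknown initial state, they can be recovered from two snapshots together with interior observations over time windows [11]. Inference from a single image has been studied for stationary patterns, where the time derivative vanishes [12, 13].

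We consider a single snapshot of an evolving solution, with unknown initial state and unknown time-varying coefficients. A competing explanation may choose its own initial state, so it has infinitely many free parameters. We show that it must nevertheless reproduce the true equation and its history (Theorem 3.1). We also show that the current equation can be estimated from noisy data at a polynomial rate (Theorem 3.2). Thus $K_{\rm mem}=1$ suffices, whatever the value of $\Delta t$.

The mechanism is as follows. For an equation of order $m$, a perturbation at frequency $K$ has size about $e^{-TK^m}$ at time $T$. The nonlinearity generates a harmonic at frequency $2K$ of size about $e^{-2TK^m}$, with a prefactor that depends on the equation. A competitor can use its initial state to adjust frequency $2K$, independently of lower frequencies, only by about $e^{-T(2K)^m}$. It therefore cannot imitate the harmonic unless it has the same prefactor.

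Several ingredients have precedents. The slaving of high modes and the two-point problems below come from the theory of inertial manifolds [14, 15], and the substitution in Appendix A follows an idea used in [16]. Interactions of small waves are a familiar probe in inverse problems [17] and in tests of integrability [18]. Covering a finite-dimensional family of competitors is standard in embedding theory [19], and the dimension count in [9] is the closest analogue of our use of it. The rectangle count in Appendix E is in the style of [20].

### 1.1 Notation

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, fix an even integer $m\ge2$, and set $A=(-\partial_x^2)^{m/2}$. The symbol $\|\cdot\|$ denotes the norm of $H^1(\mathbb T)$, which is an algebra. We write $P_k$ for the projection onto frequencies $|j|\le k$, and $Q_k=I-P_k$. Positive constants $c,C$ may change between lines, but never depend on the large integer $K$. A quantity is *negligible* if it is $O(K^{-q})$ for every $q$.

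## 2. Problem Formulation

We consider real solutions, continuous in time with values in $H^{2m}(\mathbb T)$, of

$$
\partial_tu=-Au+\sum_{l=0}^{m-1}\partial_x^lf_l(t,u),\qquad f_l(t,u)=\sum_{j=0}^Jw_{lj}(t)u^j. \tag{2.1}
$$

Here $J$ is arbitrary and $w_{l0}=0$ for $l\ge1$. The coefficient of $A$ fixes the unit of time.

A *law* is a left-continuous vector $w=(w_{lj})$ with finitely many pieces, each real-analytic up to its endpoints. It is *admissible* if each piece is polynomial in $t$. It is *nonlinear* if at each time some $w_{lj}$ with $j\ge2$ is nonzero.

The true law is $w^\star$, and the true solution $u$ starts at $t=0$ from

$$
u_0=\bar u+\sum_{j\in\mathbb Z}\sigma_jg_je_j,\qquad \sum_j(1+|j|)^{4m}\sigma_j^2<\infty,\qquad \log(1/\sigma_j)=o(|j|^m). \tag{2.2}
$$

The $e_j$ form the real Fourier basis, the $g_j$ are independent standard Gaussians, $\sigma_j>0$, and $\bar u\in H^{2m}$ is arbitrary. We denote the distribution of $u_0$ by $\mu$. The random part may be arbitrarily small, and the observer need not know $\mu$.

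> **Problem:** Assume that $K_{\rm mem}=1$. From the snapshot $u(\cdot,T)$ alone, find $w^\star(t)$ for $0<t\le T$. From noisy grid values of that snapshot, estimate $w^\star(T)$ and its support.

One ambiguity is unavoidable. A *change of frame* replaces $u$ by $\alpha(t)u(x+\gamma(t),t)+\beta(t)$, where $\alpha>0$, $\beta$ and $\gamma$ are continuous and piecewise analytic. The new function solves (2.1) with

$$
\hat f_l(y)=\alpha f_l\Big(\frac{y-\beta}{\alpha}\Big)+\mathbf 1_{l=1}\,\dot\gamma y+\mathbf 1_{l=0}\Big(\frac{\dot\alpha}{\alpha}(y-\beta)+\dot\beta\Big), \tag{2.3}
$$

where constant terms are dropped for $l\geq1$. If the change is the identity at time $T$, it preserves the snapshot. At that time it affects only the *frame coefficients* $w_{00},w_{01},w_{11}$, which multiply $1,u,u_x$. Prescribing the three frame coefficients of the new law gives a piecewise analytic ODE for $(\alpha,\beta,\gamma)$ on $\{\alpha>0\}$.

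We call a set of solutions *bounded* if there are uniform bounds on their time intervals, their $H^{2m}$ norms, the degree $J$, the reciprocal lengths of the pieces, and each time derivative of the laws on the pieces. We use two standard consequences of Duhamel's formula and parabolic smoothing [21].

* **(P1)** Equation (2.1) is locally well posed in $H^1$ and $H^{2m}$. Take a solution from a bounded set, and perturb its initial state by $\rho$ in $H^{2m}$ and its law by $\rho'$ in $L^1_t$, keeping the law bounded. For small $\rho,\rho'$, the solution persists and changes by at most $C(\rho+\rho'^{1/m})$ in $H^{2m}$.
* **(P2)** In a bounded set, every space derivative and one-sided time derivative is uniformly bounded away from the initial time.

## 3. Identification from a Single Snapshot

**Theorem 3.1.** *Let $w^\star$ be admissible and nonlinear. For $\mu$-almost every $u_0$, the following holds at every time $T>0$ at which $u$ exists. Let $t_0\ge0$ satisfy*

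$$
t_*:=\frac{t_0}{1-2^{1-m}}<T,
$$

*and let $\tilde u$ solve any admissible law $w$ on $(t_0,T]$, with $\tilde u(T)=u(T)$. Then a change of frame, equal to the identity at $T$, carries $(w,\tilde u)$ to $(w^\star,u)$ on $(t_*,T]$.*

In particular, $w(T)$ and $w^\star(T)$ agree apart from their frame coefficients. Suppose that $t_0=0$ and that the frame coefficients are known, for instance because $1,u,u_x$ are omitted from the library. Uniqueness for the frame ODE then gives $w=w^\star$ and $\tilde u=u$ on all of $(0,T]$. No bound on the degrees or on the number of switches needs to be known.

For stability, fix $0<\tau\le T$ and $R>0$. Let $\mathcal C$ be the set of pairs $(w,\tilde u)$ solving (2.1) on $[0,T]$ such that:

* $w$ is piecewise constant, with pieces of length at least $1/R$;
* $J$, $\sup_t|w(t)|$ and $\sup_t\|\tilde u(t)\|_{H^{2m}}$ are at most $R$;
* on $(T-\tau,T]$, the law is constant and $w_{00}=w_{11}=0$.

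**Theorem 3.2.** *Let $w^\star$ be nonlinear, and let*

$$
0<\theta<\theta_*:=\frac{(2^{m-1}-1)\tau}{(2^{m-1}-1)\tau+T}.
$$

*For $\mu$-almost every $u_0$ with $(w^\star,u)\in\mathcal C$, there is a finite $C$ such that*

$$
|w(T)-w^\star(T)|\le C\|\tilde u(T)-u(T)\|^\theta\qquad\text{for all }(w,\tilde u)\in\mathcal C. \tag{3.1}
$$

Now suppose, as in [1], that we observe $U_i=u(2\pi i/N,T)+\zeta_i$, $1\le i\le N$, with i.i.d. mean-zero noise of unknown finite variance.

**Corollary 3.3.** *In the setting of Theorem 3.2, there is an estimator with $|\widehat w-w^\star(T)|=O_P(N^{-\theta/2})$ for almost every such $u_0$. Hard thresholding at level $1/\log N$ recovers the support of $w^\star(T)$ with probability tending to one.*

*Proof.* Let $\widehat v$ be the discrete Fourier series of $U$, truncated at frequency $N^\vartheta$ for a small $\vartheta>0$. Since $u(T)$ is smooth, $\mathbb E\|\widehat v-u(T)\|^2\le CN^{3\vartheta-1}$. Choose $(w,\tilde u)\in\mathcal C$ minimizing $\|\tilde u(T)-\widehat v\|$ to within $1/N$, and set $\widehat w=w(T)$. Then $\|\tilde u(T)-u(T)\|\le2\|\widehat v-u(T)\|+1/N$. Apply (3.1) with an exponent between $\theta$ and $\theta_*$, and take $\vartheta$ small. The error is $o_P(1/\log N)$, which gives the last claim. ∎

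**Remark 3.4.** No clock is needed. An unknown positive, piecewise constant coefficient of $A$ is removed by reparametrizing time. Call the length of the time interval of an explanation $(w,\tilde u)$ its *age*. By Theorem 3.1, all explanations older than $2^{1-m}T$ have the true current law, up to frame coefficients, and the truth is one of them. The current law is thus the one shared by all sufficiently old explanations. This description does not involve $T$.

## 4. Uniqueness and Stability Analysis

We first state five lemmas, whose proofs are in the appendices. In the lemmas, time is shifted so that the snapshot is taken at $t=0$.

### 4.1 A two-point estimate

Set $\lambda(k)=(k+\frac12)^m$ and $[h]_k=\sup_{-T\le t\le0}e^{\lambda(k)t}\|h(t)\|$.

**Lemma 4.1.** *Let $L=-A+\sum_{l<m}\partial_x^l\circ a_l(x,t)$ with real $a_l$. Suppose $[-T,0]$ splits into at most $R$ pieces of length at least $1/R$, on which $\|a_l\|_{H^{2m}}+\|\partial_ta_l\|_{H^m}\le R$. For $k\ge k_0(m,R)$, every solution $h\in C([-T,0];H^1)$ of $\partial_th=Lh+G$ satisfies*

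$$
[h]_k\le C(m,R)\Big(\|P_kh(0)\|+e^{-\lambda(k)T}\|Q_kh(-T)\|+\sup_te^{\lambda(k)t}\|G(t)\|_{H^{2-m}}\Big).
$$

*The data $P_kh(0)$, $Q_kh(-T)$ and $G$ can be prescribed arbitrarily.*

Letting $k\to\infty$ gives backward uniqueness for (2.1) and for its linearization. Applied to $u_x$, this shows that a nonconstant solution never becomes spatially constant.

### 4.2 The slaving symbol

Let $u$ solve (2.1), and put $v=u(0)$, $a_l=\partial_uf_l(t,u)$ and $c_l=\partial_u^2f_l(t,u)$. In this subsection $a_l,c_l$ are replaced by their formal left Taylor series at $t=0$. These are determined by $v$ and the Taylor series of $w$. For frequencies $\xi,\eta$, define

$$
s=\xi+\eta,\qquad \Omega=s^m-\xi^m-\eta^m,
$$

$$
Z(\xi)=e^{-i\xi x}Le^{i\xi x}+\xi^m,\qquad \Gamma(s)y=\sum_l(\partial_x+is)^l(c_ly).
$$

Both operators have degree at most $m-1$ in their frequency. Let $Y_\xi$ be the power series in $t$ solving $\partial_tY_\xi=Z(\xi)Y_\xi$ with $Y_\xi|_{t=0}=1$, and set

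$$
B=\sum_{q\ge0}\Omega^{-q-1}(Z(s)-\partial_t)^q\,\Gamma(s)[Y_\xi Y_\eta].
$$

Give $\xi,\eta$ weight $1$ and $t$ weight $-m$. The $t^p$ term of $Y_\xi$ has weight at most $-p$. The $t^p$ term of the $q$th summand of $B$ has weight at most $-(p+q+1)$. Hence $B$ is a well-defined formal series, and

$$
(\Omega+\partial_t-Z(s))B=\Gamma(s)[Y_\xi Y_\eta]. \tag{4.1}
$$

The *slaving symbol* is

$$
S=B|_{t=0}=\sum_{\nu\ge1}S_\nu(x;\xi,\eta),
$$

where $S_\nu$ is homogeneous of degree $-\nu$. The function $\Omega^\nu S_\nu$ is a polynomial in $\xi,\eta$, in finitely many derivatives of $v$, and in finitely many Taylor coefficients of $w$.

**Lemma 4.2.** *Fix a smooth nonconstant $v$ and a Taylor series $w$ that is nonlinear at $t=0$.*

*(i) If $\tilde w$ has the same frame coefficients as $w$ and first differs from it at order $t^\kappa$, then $\tilde S_\nu\ne S_\nu$ for some $\nu\le m(\kappa+2)$.*

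*(ii) If $w$ is constant and $e\ne0$ is a constant vector with $e_{00}=e_{11}=0$, then the derivative $\partial_eS_\nu$ with respect to $w$ is nonzero for some $\nu\le2m$.*

### 4.3 Squares and cubes of solutions

Fix $0<\varepsilon<1/10$. Let $\psi_1=\sum y_\xi e^{i\xi x}$ and $\psi_2=\sum z_\eta e^{i\eta x}$ be real, with boundedly many terms, coefficients of modulus at most $1$, and

$$
K^m\le\xi^m,\ \eta^m\le(1+\varepsilon)K^m. \tag{4.2}
$$

Then $|\Omega|\asymp K^m$ for either sign of $\xi\eta$. Define the *profiles*

$$
p_1=\sum y_\xi e^{i\xi x-\xi^mt}Y_\xi,\qquad p_2=\sum z_\eta e^{i\eta x-\eta^mt}Y_\eta,
$$

$$
p_{12}=\sum y_\xi z_\eta e^{isx}\big(e^{-(\xi^m+\eta^m)t}B-\mathbf 1_{\xi\eta<0}\,e^{-s^mt}Y'\big),
$$

where $\partial_tY'=Z(s)Y'$ and $Y'|_{t=0}=S$. They formally solve the variational equations

$$
\partial_tp_i=Lp_i,\qquad \partial_tp_{12}=Lp_{12}+\sum_l\partial_x^l(c_lp_1p_2),
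$$

and their final values are

$$
p_i(0)=\psi_i,\qquad p_{12}(0)=\sum_{\xi\eta>0}y_\xi z_\eta e^{isx}S(x;\xi,\eta). \tag{4.3}
$$

When $w$ is constant, we also vary it in a unit direction $e$, keeping $v$ fixed. Let $p_3$ be the derivative $\partial_e$ of the Taylor series of $u$, and let $p_{I\cup\{3\}}=\partial_ep_I$. These formally solve the differentiated equations. Moreover, $p_3,p_{13},p_{23}$ vanish at $t=0$.

Estimates involving profiles are understood asymptotically: for each $q$ they hold with error $O(K^{-q})$ once the series are truncated at sufficiently negative weight. A term of weight $-\nu$ containing $t^p$ is $O(K^{-\nu}(K^m|t|)^p)$. Since the $S_\nu$ are smooth in $x$,

$$
P_kp_{12}(0)\ \text{and}\ P_kp_{123}(0)\ \text{are negligible if }k\le(2-c)K. \tag{4.4}
$$

Choose cutoffs $k_1=k_2$ and $k_3$ comparable to $K$, with $\lambda(k_1)\ge(1+2\varepsilon)K^m$. For $|I|\ge2$, let $k_I$ be the least integer for which $\lambda_I:=\lambda(k_I)$ satisfies $\lambda_I\ge\lambda_{I'}+\lambda_{I''}$ for every partition $I=I'\sqcup I''$ into nonempty sets. Then $\lambda_I\sim\sum_{i\in I}\lambda_i$.

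**Lemma 4.3.** *Let $n\in\{2,3\}$ and $0<r_i\le e^{-cK^m}$. Let $u^\omega$, $\omega\in\{0,1\}^n$, be solutions on $[-T,0]$ from a bounded set. Their law is $w$ if $n=2$, and is $w+\omega_3r_3e$ with $w$ constant if $n=3$. Form the profiles along the vertex $u^0$. For a face of the cube with nonempty set of directions $I$, let $d$ be the mixed difference over that face, divided by $\prod_{i\in I}r_i$. Suppose that for every face*

$$
\|P_{k_I}(d-p_I)(0)\|\quad\text{and}\quad e^{-\lambda_IT}\|Q_{k_I}d(-T)\|\quad\text{are negligible}. \tag{4.5}
$$

*Then $[d-p_I]_{k_I}$ is negligible for every face.*

The next two lemmas produce such squares inside any set of initial states that is not too small.

**Lemma 4.4.** *Let $\lambda_1\sim(1+2\varepsilon)K^m$. Let $E'$ be a measurable set of initial states whose solutions on $[-T,0]$, for one law, lie in a fixed bounded set. Let $\psi=P_{k_1}\psi$ be real with $\|\psi\|\le e^{-(1+3\varepsilon)TK^m}$. For large $K$ and every $u_0$ within a fixed distance of $E'$ in $H^{2m}$, there is a solution $u^\psi=u+h+b$ of the same law, continuous in $(u_0,\psi)$, such that $h$ is linear in $\psi$ and*

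$$
P_{k_1}h(0)=\psi,\quad Q_{k_1}h(-T)=0,\quad P_{k_{12}}b(0)=0,\quad Q_{k_{12}}b(-T)=0,\quad [b]_{k_{12}}\le C\|\psi\|^2.
$$

*Moreover, $\mu\{u_0:u^\psi(-T)\in E'\}\ge e^{-CK}\mu(E')$.*

Call $y\in\mathbb R^M\setminus\{0\}$ *flat* if at least half of its coordinates have modulus at least $12^{-4}|y|_\infty$.

**Lemma 4.5.** *A set of measure $\delta>0$ in $[0,1]^M\times[0,1]^M$ contains a rectangle $\{y^0,y^1\}\times\{z^0,z^1\}$ whose sides $y^1-y^0$ and $z^1-z^0$ are flat and have sup norm at least $2^{-12}\delta^{64/M}$.*

### 4.4 Proof of Theorem 3.1

**Step 1: reduction to Taylor series.** Almost surely $u_0$ is nonconstant, and then so is every $u(t)$. Given a competitor $(w,\tilde u)$, solve the frame ODE backward from the identity at $T$, prescribing the frame coefficients of $w^\star$. Write $(\hat w,\hat u)$ for the transformed competitor. Let $t_1\in[t_*,T]$ be the least time such that the frame exists and $\hat w=w^\star$ on $(t_1,T]$. Backward uniqueness gives $\hat u=u$ there. We must show that $t_1=t_*$.

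Suppose $t_1>t_*$. Both $u(t_1)$ and $\tilde u(t_1)$ are nonconstant, so $\alpha$, $1/\alpha$ and $\beta$ remain bounded as $t\downarrow t_1$. The frame therefore continues for a short rational time before $t_1$, during which neither law has a breakpoint. Keep the frame constant at earlier times. By minimality of $t_1$ and analyticity, the left Taylor series of $\hat w$ and $w^\star$ at $t_1$ differ. Choose a rational $T'$ with $2^{1-m}t_1<T'<t_1-t_0$.

Rename $(t_1,\hat w,\hat u)$ as $(T,w,\tilde u)$. We have obtained a competitor on $[T-T',T]$ with the true snapshot and the true frame coefficients near $T$, but with a different Taylor series at $T$.

After fixing discrete data from a countable list, the pair $(T,w(T+\cdot))\in\mathbb R\times L^1(-T',0)$ is a locally Lipschitz function of finitely many real parameters. These are the time $T$, the breakpoints and polynomial coefficients of the original competitor, and the values of $\alpha,\beta$ at $T$. By countable additivity, it suffices to prove $\mu(E)=0$, where $E$ is the set of initial states admitting such a competitor under the following restrictions:

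* the parameters lie in a fixed compact set;
* both solutions lie in a fixed bounded set, and $u$ stays uniformly bounded for a fixed time beyond $T$;
* the quantities $\|u_x(T)\|$, $\max_{l,\,j\ge2}|w^\star_{lj}(T)|$ and $T'-2^{1-m}T$ are at least $c$;
* some Taylor coefficient of $w-w^\star$ at $T$, of order at most a fixed $\bar\kappa$, has modulus at least $c$.

This set and its subsets below are projections of Borel sets in Polish spaces, so they are $\mu$-measurable. Assume $\mu(E)>0$. Set $\bar\nu=m(\bar\kappa+2)$, and fix $\varepsilon$ so small that

$$
2(1+6\varepsilon)T/T'\le2^m-\varepsilon \tag{4.6}
$$

throughout the family.

**Step 2: freezing the competing law.** For a large constant $\Lambda$, cover the parameter set by at most $e^{DK^m}$ cells of diameter $e^{-\Lambda K^m}$. One cell accounts for a set $E'\subset E$ with $\mu(E')\ge e^{-DK^m}\mu(E)$.

Fix the pair $(T,w)$ belonging to one element of $E'$. For every other element, rerun its competitor from the same starting state with this law on $[T-T',T]$. If $\Lambda$ is large enough, (P1) shows that each $u_0\in E'$ now has a competitor with the common law $w$ and

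$$
\|\tilde u(T)-u(T)\|\le e^{-(2+11\varepsilon)TK^m}. \tag{4.7}
$$

From now on, shift the observation time to $0$.

**Step 3: a square of true solutions.** Fix a large integer $M\ge2m\bar\nu$. Put

$$
\xi_a=K+a\lfloor c_0K\rfloor,\qquad \eta_b=K+bM\lfloor c_0K\rfloor,\qquad 1\le a,b\le M,
$$

with $c_0>0$ small enough for (4.2). The sums $\xi_a+\eta_b$ are separated by at least $\lfloor c_0K\rfloor$. For $(y,z)\in[0,1]^{2M}$, apply Lemma 4.4 with

$$
\psi=2r\sum_ay_a\cos\xi_ax+2r\sum_bz_b\cos\eta_bx,\qquad r=e^{-(1+4\varepsilon)TK^m}.
$$

By Fubini's theorem, for some $u_0$ the set of $(y,z)$ with $u^\psi(-T)\in E'$ has measure at least $e^{-(D+1)K^m}$. Lemma 4.5 gives a rectangle in this set, and hence four true solutions $u^\omega$ starting in $E'$.

Put $r_1=r|y^1-y^0|_\infty$ and $r_2=r|z^1-z^0|_\infty$. Write $r_i\psi_i$ for the increment of $\psi$ along side $i$. Since $D$ does not depend on $M$, we may take $M$ so large that

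$$
e^{-(1+5\varepsilon)TK^m}\le r_i\le r. \tag{4.8}
$$

We check (4.5). On the full square, the linear part $h$ cancels, and both quantities in (4.5) reduce to $P_{k_{12}}p_{12}(0)$ and $0$, respectively. The former is negligible by (4.4). On an edge in direction $i$, we have $P_{k_1}d(0)=\psi_i$ and

$$
e^{-\lambda_1T}\|Q_{k_1}d(-T)\|\le K^Ce^{(\lambda_{12}-\lambda_1)T}r^2/r_i\le e^{-(\varepsilon-o(1))TK^m}.
$$

Lemma 4.3 shows that $d(0)-p_I(0)$ is negligible on every face.

**Step 4: the square of competitors.** Consider the four competitors on $[-T',0]$, their profiles $\tilde p_I$, and new cutoffs with

$$
\lambda_1\sim(1+6\varepsilon)(T/T')K^m.
$$

By (4.6), $k_{12}\le(2-c)K$. By (4.7) and (4.8), the normalized differences $\tilde d(0)$ and $d(0)$ differ negligibly. The first condition in (4.5) therefore follows from Step 3, (4.3) and (4.4). The second follows from boundedness of the competitors, because

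$$
e^{-\lambda_1T'}/r_i\le e^{-(\varepsilon-o(1))TK^m}.
$$

Thus $\tilde d(0)-\tilde p_I(0)$ is negligible. Taking $I=\{1,2\}$ and writing $\mathcal D=\tilde S-S$, we conclude that

$$
\sum_{\xi\eta>0}y_\xi z_\eta e^{i(\xi+\eta)x}\,\mathcal D(x;\xi,\eta)\quad\text{is negligible}. \tag{4.9}
$$

**Step 5: reading off the symbol.** The amplitudes in (4.9) are uniformly smooth in $x$, and their carrier frequencies are $cK$ apart. Hence each term is negligible. By flatness, there is a product set of pairs $(a,b)$, with at least $M/2$ values of each index, on which

$$
\sum_{\nu\le\bar\nu}K^{-\nu}\mathcal D_\nu(x;\xi_a/K,\eta_b/K)=O(K^{-\bar\nu-1}).
$$

After multiplication by $\Omega^{\bar\nu}$, the left side is a polynomial of degree less than $m\bar\nu\le M/2$, evaluated on a uniformly separated product grid. Lagrange interpolation bounds its coefficients by $O(K^{-\bar\nu-1})$. Different values of $\nu$ give different homogeneous degrees. It follows that the coefficients of $\Omega^{\bar\nu}\mathcal D_\nu$ tend to zero, uniformly in $x$, for each $\nu\le\bar\nu$.

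Pass to a subsequence along which the Taylor coefficients of both laws converge. By (P2) and (4.7), we may also assume that the two base snapshots converge in $C^\infty$ to the same $v$. The restrictions in Step 1 persist in the limit, yet the limiting symbols agree for all $\nu\le m(\bar\kappa+2)$. This contradicts Lemma 4.2(i). ∎

### 4.5 Proof of Theorem 3.2

Since $\theta<\theta_*$, we may choose $\varepsilon$ so small that $\ell=2^m-2-14\varepsilon$ satisfies

$$
(1/\theta-1)\,\ell\tau>(2+12\varepsilon)T.
$$

It suffices to treat initial states with $(w^\star,u)\in\mathcal C$ and $\|u_x(T)\|\ge c$. Let $E_K$ be the set of those admitting $(w,\tilde u)\in\mathcal C$ with

$$
e^{-\ell\tau K^m}\le|w(T)-w^\star(T)|\le e^{-\ell\tau(K-1)^m},\qquad \|\tilde u(T)-u(T)\|\le|w(T)-w^\star(T)|^{1/\theta}.
$$

We claim that $\mu(E_K)\le e^{-K}$ for all large $K$. Suppose that this fails along a subsequence, and apply Step 2 to $E_K$ with $T'=T$. Write $w(T)-w^\star(T)=r_3e$ for the common law, with $|e|=1$. By the choice of $\varepsilon$, and for large $\Lambda$, (4.7) improves to

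$$
\|\tilde u(T)-u(T)\|\le r_3e^{-(2+11\varepsilon)TK^m}. \tag{4.10}
$$

Steps 3 and 4 apply unchanged, with $\bar\nu=2m$. Restrict the two resulting squares to $[-\tau,0]$, and regard them as opposite faces of a cube whose base vertex is a true solution. Keep $\lambda_1\sim(1+6\varepsilon)K^m$, and take $\lambda_3\sim(\ell+\varepsilon)K^m$. Then $\lambda_{123}\sim(2^m-\varepsilon)K^m$, so (4.4) applies.

We verify (4.5) on $[-\tau,0]$. For a face with $3\notin I$, the condition at $0$ follows from Step 3 and (4.10). At $-\tau$, Steps 3 and 4 let us replace the difference by its profile. The profile grows backward in time at a rate below $\lambda_I-cK^m$, so this condition holds too.

For a face with $3\in I$, (4.8) and (4.10) make $d(0)$ negligible, and $P_{k_I}p_I(0)$ is negligible as well. Also, $r_3d$ is a difference of two quantities bounded at $-\tau$ by $K^Ce^{\lambda_{I\setminus\{3\}}\tau}$, where $\lambda_\emptyset=0$. Hence

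$$
e^{-\lambda_I\tau}\|d(-\tau)\|\le K^Ce^{-\lambda_3\tau}/r_3\le e^{-(\varepsilon-o(1))\tau K^m}.
$$

Lemma 4.3 now shows that $p_{123}(0)$ is negligible. This is (4.9) with $\mathcal D=\partial_eS$. Step 5, along a subsequence on which $e$ also converges, contradicts Lemma 4.2(ii). The claim follows.

By the Borel–Cantelli lemma, almost every $u_0$ lies in only finitely many $E_K$. Thus (3.1) holds whenever $|w(T)-w^\star(T)|<\delta_0$, for some $\delta_0(u_0)>0$.

For the remaining competitors, it suffices to bound $\|\tilde u(T)-u(T)\|$ away from zero. If this were impossible, (P2) and compactness would give a piecewise constant law and a solution on $(0,T]$ with the true snapshot and $w(T)\ne w^\star(T)$. Theorem 3.1 relates the two laws by a change of frame. This multiplies the coefficients of the highest degree $j\geq2$ by $\alpha^{1-j}$. Both laws are constant near $T$, so $\alpha=1$ there. By (2.3), the laws at $T$ can then differ only in $w_{00}$ and $w_{11}$, which vanish for both. This is a contradiction. ∎

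## 5. Examples

### 5.1 Kuramoto–Sivashinsky (KS)

$$
\partial_tu=-\partial_x(u^2)-\partial_{xx}u-\partial_{xxxx}u.
$$

Here $m=4$. The class (2.1) contains the library used in [1], except for the three quasilinear terms $\partial_x^4(u^j)$, $j=2,3,4$. For almost every initial state, every snapshot determines this equation, up to frame, among all admissible laws.

With constant coefficients we may take $\tau=T$. This gives $\theta_*=7/8$ and the rate $N^{-7/16+o(1)}$. If the coefficients switch abruptly and are known to have been constant for the last $\tau$ time units, then $\theta_*=7\tau/(7\tau+T)$. The same conclusions hold for the Cahn–Hilliard and Swift–Hohenberg equations.

### 5.2 Burgers equation

$$
\partial_tu=\partial_{xx}u+\partial_x(u^2).
$$

This example shows that the condition $t_*<T$ is sharp for $m=2$. By the Cole–Hopf formula, $u=\phi_x/\phi$, where $\phi(t)=G_t*\phi_0$, $\phi_0(x)=\exp\int_0^xu_0$, and $G_t$ is the heat kernel on $\mathbb R$. The identity

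$$
G_T(x-y)G_T(x-z)=G_{T/2}\Big(x-\frac{y+z}2\Big)G_{2T}(y-z)
$$

gives $\phi(T)^2=G_{T/2}*\chi$, where

$$
\chi(x)=\int G_{2T}(y)\phi_0(x+y/2)\phi_0(x-y/2)\,dy>0.
$$

The periodic function $\tilde u(t)=\frac12\partial_x\log(G_{t-T/2}*\chi)$ solves the different equation $\partial_t\tilde u=\partial_{xx}\tilde u+2\partial_x(\tilde u^2)$ on $(T/2,T]$, and $\tilde u(T)=u(T)$. Every Burgers snapshot therefore has a false explanation with $t_*=T$.

### 5.3 Linear equations

Nonlinearity cannot be dropped. For a linear law, the $j$th Fourier coefficient of $u(T)$ is $O(e^{-Tj^m+C|j|^{m-1}})$. Every other linear law of the form (2.1) can then be solved backward from $u(T)$ on all of $(0,T]$, and so explains the same snapshot.

## 6. Conclusions

We have shown that the time window in online PDE identification is not needed for the identifiability of nonlinear semilinear parabolic equations on the circle. The harmonics generated by the nonlinearity record the equation and its past changes in each snapshot. The current equation can be recovered from noisy data at a polynomial rate by refining the spatial grid alone.

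These results concern the information in the data. The estimator of Corollary 3.3 requires a global minimization, and we make no claim about its computational cost. The constant in (3.1) depends on the initial state and on $T$, so we do not obtain a tracking bound that is uniform in time. Efficient algorithms, the optimal stability exponent, and extensions to quasilinear equations and higher dimensions remain open.

## Appendix A. Proof of Lemma 4.1

Write $\lambda=\lambda(k)$, and let $\bar a(t)$ be the spatial mean of $a_{m-1}$. On each piece, define the mean-zero function $\phi$ by $(-1)^{m/2}m\phi_x=a_{m-1}-\bar a$. Then $g=e^{\lambda t-\phi}h$ solves

$$
\partial_tg=(\lambda-A+\bar a\,\partial_x^{m-1})g+Vg+e^{\lambda t-\phi}G.
$$

The operator $V$ has order at most $m-2$ and is uniformly bounded from $H^1$ to $H^{3-m}$. Since $m$ is even, $\bar a\,\partial_x^{m-1}$ changes only the phases of Fourier modes.

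The gaps $\gamma_j=|j^m-\lambda|$ are at least $ck^{m-1}$, and are at least $cj^m$ for $|j|>2k$. Splitting into these two ranges gives

$$
\int_0^\infty\sup_j(1+|j|)^pe^{-\gamma_jt}\,dt\le Ck^{p-m+1},\qquad 0\le p\le m-1.
$$

Put $X=\sup_t\|g(t)\|$, and let $F$ be the sum of the three data terms in the lemma. On a piece $[a,b]$, apply Duhamel's formula forward to $Q_kg$ and backward to $P_kg$. This gives

$$
\|Q_kg(t)\|\le e^{-ck(t-a)}\|g(a+)\|+C(X/k+F),
$$

$$
\|P_kg(t)\|\le e^{-ck(b-t)}\|g(b-)\|+C(X/k+F). \tag{A.1}
$$

At a breakpoint, the one-sided values satisfy $g^+=\rho g^-$, where $\rho>0$ is bounded in $C^1$ and bounded away from zero. We treat the two endpoints in the same way by taking $e^{\lambda t}h$ as the exterior value.

For small fixed $\vartheta>0$, multiplication by $\rho$ is coercive in the inner product $\int(gg'+\vartheta g_xg'_x)$. The projections are orthogonal in this inner product. Hence

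$$
c\|g^-\|^2\le\langle P_kg^+,P_kg^-\rangle+\langle Q_kg^+,Q_kg^-\rangle\le C\|g^-\|\big(\|P_kg^+\|+\|Q_kg^-\|\big).
$$

Each of the last two terms is either a datum or, by (A.1), at most $e^{-ck/R}X+C(X/k+F)$. So all one-sided values are at most $C(X/k+F)$. Using (A.1) again gives $X\le C(X/k+F)$, which proves the estimate for large $k$.

For existence, fix $Q_kh(-T)$ and $G$. The affine map $P_kh(-T)\mapsto P_kh(0)$ is injective by the estimate. It acts on a finite-dimensional space, so it is bijective. ∎

## Appendix B. Proof of Lemma 4.2

Substitute $\eta=s-\xi$ and expand in powers of $1/\xi$, using $\Omega=-2\xi^m(1+O(s/\xi))$. The coefficient of $s^i\xi^{-j}$ in $S$ comes only from $S_{j-i}$. For (i), it therefore suffices to find a nonzero term of $\tilde S-S$ with $j\le m(\kappa+2)$.

In this appendix, give $\xi$ weight $1$, $s$ weight $0$, and $t$ weight $-m$. Then $Y_\xi-1$ and $Y_\eta-1$ have weight at most $-1$, and $B$ has weight at most $-m$. Subtracting the two versions of (4.1) gives

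$$
(\Omega+\partial_t-Z(s))(\tilde B-B)=(\tilde Z-Z)(s)\tilde B+(\tilde\Gamma-\Gamma)[\tilde Y_\xi\tilde Y_\eta]+\Gamma[\tilde Y_\xi\tilde Y_\eta-Y_\xi Y_\eta]. \tag{B.1}
$$

The operator on the left has leading part $\partial_t-2\xi^m$. This is invertible on polynomials in $t$, and

$$
(\partial_t-2\xi^m)^{-1}t^q\big|_{t=0}=-q!\,(2\xi^m)^{-q-1}. \tag{B.2}
$$

We will repeatedly use the following fact. If $\sum_l(\partial_x+is)^lh_l(v)=0$ for all $s$, with $h_l$ polynomials, then every $h_l$ is zero. Indeed, the highest power of $s$ gives $h_l(v)=0$ for the largest $l$, and $v$ takes a continuum of values. One then descends in $l$. In particular,

$$
\Gamma_0:=\Gamma(s)[1]\big|_{t=0}\ne0.
$$

*Part (i).* Write $\tilde f_l-f_l=t^\kappa g_l(u)+O(t^{\kappa+1})$. The formal solutions differ by $O(t^{\kappa+1})$, so

$$
\tilde a_l-a_l=t^\kappa g_l'(v)+O(t^{\kappa+1}),\qquad \tilde c_l-c_l=t^\kappa g_l''(v)+O(t^{\kappa+1}).
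$$

It follows that $\tilde Y-Y$ has weight at most $-m\kappa-1$. The right side of (B.1) is thus $t^\kappa\sum_l(\partial_x+is)^lg_l''(v)$ plus terms of lower weight. If some $g_l''\ne0$, then (B.2) proves the claim.

Otherwise $\sum_l\partial_x^lg_l(u)=\pi(\partial_x)u$ for a nonzero polynomial $\pi$. Since the frame coefficients agree, its degree $p$ satisfies $2\le p\le m-1$. The first two terms on the right of (B.1) now have weight at most $-m(\kappa+1)$. To treat the third, write

$$
\tilde Y_\xi=\exp\Big(\frac{t^{\kappa+1}}{\kappa+1}\pi(i\xi)\Big)\hat Y_\xi.
$$

Then

$$
(\partial_t-Z(\xi))(\hat Y_\xi-Y_\xi)=t^\kappa[\pi(\partial_x+i\xi)-\pi(i\xi)]\hat Y_\xi+(\text{weight}\le-m\kappa-1).
$$

The operator in brackets has degree at most $p-1$ in $\xi$ and annihilates constants. The right side therefore has weight at most $p-2-m\kappa$. Integrating in $t$, we find that $\hat Y_\xi-Y_\xi$ has weight at most $p-2-m(\kappa+1)$. The same holds for $\eta$.

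The polynomial $\pi(i\xi)+\pi(i(s-\xi))$ has degree $p'=p$ in $\xi$ if $p$ is even. If $p$ is odd, it has degree $p'=p-1$, because the coefficient of $s\xi^{p-1}$ is nonzero. Let $\chi(s)\ne0$ be its leading coefficient. Since $p'>p-2\ge0$, the leading term on the right of (B.1) is

$$
\frac{t^{\kappa+1}}{\kappa+1}\,\chi(s)\,\xi^{p'}\,\Gamma_0\ne0.
$$

Formula (B.2) proves (i).

*Part (ii).* Repeat the calculation with $\tilde w=w+re$ and $\kappa=0$, keeping only terms linear in $r$. This proves the claim unless $e_{01}$ is the only nonzero entry of $e$.

In that case, normalize $e_{01}=1$. Then $\partial_eu=tv+O(t^2)$, and $\partial_eY_\xi=t$ up to lower weight. The leading part of the right side of the differentiated equation (B.1) is

$$
-\frac{\Gamma_0}{2\xi^m}+t\sum_l(\partial_x+is)^l\big(vf_l'''(v)\big)+2t\Gamma_0.
$$

By (B.2), the term of weight $-2m$ in $\partial_eS$ is

$$
-(2\xi^m)^{-2}\sum_l(\partial_x+is)^l\big(f_l''(v)+vf_l'''(v)\big).
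$$

This is nonzero, because $(uf_l'')'\ne0$ whenever $f_l''\ne0$. ∎

## Appendix C. Proof of Lemma 4.3

By the choice of cutoffs, the profiles satisfy

$$
e^{\lambda_It}\|p_I(t)\|\lesssim K^Ce^{cK^mt}, \tag{C.1}
$$

with an exponent $C$ that does not depend on the truncation. By (P2), the order-$q$ Taylor remainders of $w$ and $u^0$ at $0$ are $O(|t|^{q+1})$, the latter in $H^1$. This holds on the whole interval, since away from $0$ it is just boundedness. Consequently each profile solves its exact variational equation with a residual that is negligible in the source norm of Lemma 4.1.

Apply the discrete Leibniz rule to each product $w_{lj}\,u\cdots u$. Its mixed difference over a face is a sum over all assignments of the directions in $I$ to the factors. Each factor becomes a difference over a subface, or a value at a vertex if it receives no direction. Therefore

$$
\partial_td=L'd+G.
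$$

Here $L'd$ consists of $-Ad$ and the assignments that give all of $I$ to one factor $u$. The coefficients of $L'$ are polynomials in vertex values, so Lemma 4.1 applies to it. Each term of $G$ is at most $m-1$ derivatives of a product of vertex values, normalized differences in disjoint proper subsets of $I$, and possibly a component of $e$. If every vertex is replaced by the base vertex and every difference by its profile, we recover the variational equation for $p_I$.

On edges, $G$ is bounded in $H^{2-m}$. Lemma 4.1 and (4.5) give $[d]_{k_I}\le K^C$. All vertex values are therefore within

$$
\chi(t)=C\min\big(1,e^{-cK^m+CK^m|t|}\big)
$$

of the base vertex. For any $c'>0$, the product $\chi(t)e^{c'K^mt}$ is uniformly exponentially small in $K^m$.

Now induct on $|I|$, and consider the equation for $d-p_I$ with operator $L'$. Replacing the lower differences by their profiles makes a negligible error in the weighted source norm. This follows from the induction hypothesis, the algebra property of $H^1$, and superadditivity of $\lambda_I$. Replacing the vertices by the base vertex then makes a negligible error, by (C.1) and the bound on $\chi$. For the source term with $I=\{3\}$, the weight $e^{\lambda_3t}$ itself supplies the required decay.

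Thus $d-p_I$ has negligible source. Its boundary data are negligible by (4.5) and (C.1). Lemma 4.1 completes the induction. ∎

## Appendix D. Proof of Lemma 4.4

By (P1), the solutions starting within a small fixed distance of $E'$ form a bounded set. Let $L$ be the linearization along one of them, and let $\mathcal N(y)$ be the nonlinear remainder. For $\|y\|,\|y'\|\le1$,

$$
\|\mathcal N(y)-\mathcal N(y')\|_{H^{2-m}}\le C(\|y\|+\|y'\|)\|y-y'\|.
$$

Lemma 4.1 gives a solution of $\partial_th=Lh$ with the stated boundary conditions and $[h]_{k_1}\le C\|\psi\|$.

We next solve $\partial_tb=Lb+\mathcal N(h+b)$ with the stated homogeneous conditions. Since $\|\psi\|e^{\lambda_{12}T/2}\le e^{-cK^m}$, on a ball $[b]_{k_{12}}\le C_1\|\psi\|^2$ we have, for large $K$,

$$
\|(h+b)(t)\|\le C\|\psi\|e^{\lambda_{12}|t|/2}\le Ce^{-cK^m}.
$$

Here $C$ is independent of $C_1$. By Lemma 4.1, the solution map preserves this ball for large $C_1$, and it is a contraction. Its fixed point gives $u^\psi$, which is an $H^{2m}$ solution by (P1).

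Changing $u_0$ by $\rho$ in $H^{2m}$ changes $L$ by $O(\rho)$ as a map $H^1\to H^{2-m}$, and changes $\mathcal N(y)$ by $O(\rho\|y\|^2)$. By Lemma 4.1, it changes $h$ by $O(\rho\|\psi\|)$ and $b$ by $O(\rho\|\psi\|^2)$, in their weighted norms.

Let $\Theta(u_0)=u^\psi(-T)$. The map $\Theta-I$ takes values in the range of $P_{k_{12}}$, where Sobolev norms are comparable up to powers of $K$. Its size and its Lipschitz constant in $H^{2m}$ are therefore at most $e^{-cK^m}$.

Condition on $Q_{k_{12}}u_0$. On the resulting slice, of dimension $2k_{12}+1$, every point of $E'$ has a preimage under $\Theta$ by the contraction principle. The map $\Theta$ expands volume by at most $2^{2k_{12}+1}$. By (2.2), it changes the logarithm of the Gaussian density by at most

$$
CKe^{-cK^m}\max_{|j|\le k_{12}}\sigma_j^{-2}=o(1).
$$

Integrating over the slices gives $\mu(\Theta^{-1}E')\ge e^{-CK}\mu(E')$. ∎

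## Appendix E. Proof of Lemma 4.5

First let $F\subset[0,1]^M$ have measure $\delta_0>0$. Subdivide the unit cube repeatedly, splitting each cube into $n^M$ equal children, where $n=12^4$. Choose a cube $\mathcal Q$ maximizing $|F\cap\mathcal Q|/|\mathcal Q|^{3/4}$. The maximum exists because the ratio is at most $|\mathcal Q|^{1/4}$. Comparison with the unit cube gives $|\mathcal Q|\ge\delta_0^4$ and $|F\cap\mathcal Q|\ge\delta_0^4$. Each child carries at most a fraction $n^{-3M/4}$ of $F\cap\mathcal Q$.

Fix $y\in\mathcal Q$. If $y'\in\mathcal Q$ and $y'-y$ is not flat, then more than half of the coordinates of $y'$ are within one child's side length of those of $y$. Such points lie in at most $6^Mn^{M/2}$ children. Together these carry a fraction at most $6^Mn^{-M/4}\le1/2$ of $F\cap\mathcal Q$. Hence the pairs in $F\times F$ with flat difference have measure at least $\delta_0^8/2$.

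Apply this bound to the sections of the given set at fixed $z$, and use Jensen's inequality. The triples $(y^0,y^1,z)$ with both points in the set and $y^1-y^0$ flat have measure at least $\delta^8/2$. Apply the bound again at fixed $(y^0,y^1)$. The rectangles with two flat sides then have measure at least $2^{-9}\delta^{64}$.

The rectangles with a side shorter than $\rho$ have measure at most $2(2\rho)^M$. For $\rho=2^{-12}\delta^{64/M}$, this is less than $2^{-9}\delta^{64}$, so a rectangle of the required kind exists. ∎
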